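# Proper learning of sparse quantum states takes quasipolynomial time under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit state is $s$-sparse if some choice of single-qubit bases leaves at most $s$ nonzero entries in its density matrix. Lee, Jiang, and Sharma showed that polynomially many single-qubit measurements suffice to learn such a state *properly*, that is, to output an $s$-sparse operator within trace-norm error $\varepsilon$. Their runtime, however, is exponential when $s$ grows polynomially with $n$. We determine how far it can be reduced. Under the randomized exponential time hypothesis (ETH), proper learning to accuracy $1/\mathrm{poly}(s)$ requires time $s^{\Omega(\log s)}$, even for pure states of $O(\log s)$ qubits whose amplitudes are given. We also give a proper learner that uses single-qubit measurements and has runtime and sample complexity $(ns/\varepsilon)^{O(\log s)}$. Under randomized ETH, the optimal runtime is therefore $n^{\Theta(\log n)}$ when $s$ and $1/\varepsilon$ are polynomially bounded in $n$. Under randomized Gap-ETH, polynomial time remains impossible if the output may have $s^{1+o(1)}$ entries. In contrast, when the local bases come from a known fixed finite set, we reduce the earlier quasipolynomial runtime to a polynomial.

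## 1 Introduction

Tomography of a large quantum system is feasible only if the state has a short classical description. A short description typically keeps the number of measurements small, but it need not be easy to compute from the outcomes. For each structured class of states, sample complexity and computational complexity must therefore be settled separately.

Sparse states form one of the simplest such classes. A product basis $B=(B_1,\dots,B_n)$ assigns an orthonormal basis to each qubit. An operator $\rho$ is *$s$-sparse in $B$* if its matrix $[\rho]_B$ has at most $s$ nonzero entries, and it is *$s$-sparse* if this holds for some $B$. When $B$ is known, these states can be learned in polynomial time, with entangling gates [2] or without them [1].

Lee, Jiang, and Sharma [1] studied the case of an unknown basis. Their task is to output a product basis and an $s$-sparse approximation in that basis, which we call *proper* learning. Their first algorithm runs in time $2^{O(s\log^2s)}(n/\varepsilon)^{O(s)}$. Their second uses polynomially many copies and runs in time $(ns/\varepsilon)^{O(n)}$. This improves to $n^{O(\log s)}/\varepsilon^4$ if the local bases come from a known fixed finite set. They leave the computational complexity open for $s=\mathrm{poly}(n)$.

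The closest hardness results do not cover this problem. Approximating the best product-state fidelity to inverse-polynomial accuracy is NP-hard [3], by a reduction from tensor optimization [4]. That result concerns inputs far from the class being learned, whereas here the input belongs to the class exactly. Minimizing the support or the measurement entropy over product bases has also been studied as an entanglement measure, through examples and numerical optimization [5, 6]. We know of no earlier computational lower bound for learning exactly sparse qubit states. We therefore ask:

> *How much time is needed to find a basis in which a sparse state is sparse?*

### 1.1 Results

The answer is quasipolynomial time in general, and polynomial time over a fixed finite set of bases. Table 1 compares the bounds.

| Setting | Runtime in [1] | New upper bound | New lower bound |
|---|---|---|---|
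| Arbitrary product basis | $2^{O(s\log^2s)}(n/\varepsilon)^{O(s)}$ or $(ns/\varepsilon)^{O(n)}$ | $(ns/\varepsilon)^{O(\log s)}$ | $s^{\Omega(\log s)}$ |
| Known fixed finite set $\mathcal A$ | $n^{O(\log s)}/\varepsilon^4$ | $s^{O_{\mathcal A}(1)}\,\mathrm{poly}(n,1/\varepsilon)$ | $s^{\Omega(\log\lvert\mathcal A\rvert)}$ for explicit sets $\mathcal A$ |

*Table 1: Runtime of proper learning. The lower bounds assume randomized ETH and hold with $n=O(\log s)$ and $\varepsilon=1/\mathrm{poly}(s)$.*

**Theorem 1.1** (Lower bounds, Theorems 4.1 and 4.2). *Under randomized ETH, properly learning $s$-sparse pure states of $O(\log s)$ qubits to accuracy $1/\mathrm{poly}(s)$ requires time $s^{\Omega(\log s)}$. Under randomized Gap-ETH, for every sufficiently small constant $\gamma>0$, the same task with $s^{1+\gamma}$ output entries requires time $s^{\Omega(\log(1/\gamma))}$.*

The second statement excludes polynomial time for every output size $s^{1+o(1)}$, and in particular for any constant-factor overhead. The exponent in the first statement is optimal up to a constant.

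**Theorem 1.2** (Algorithm A, Theorem 5.1). *An $s$-sparse state can be properly learned from single-qubit measurements with $(ns/\varepsilon)^{O(\log s)}$ copies and runtime.*

The hard states can be padded with extra qubits. Hence, under randomized ETH and for every fixed $a>0$, the optimal runtime in the regime $s,1/\varepsilon\le n^a$ is $n^{\Theta(\log n)}$. The hardness disappears when the set of local bases is fixed.

**Theorem 1.3** (Algorithm B, Theorem 6.1). *Fix a known finite set $\mathcal A$ of single-qubit bases. A state that is $s$-sparse in an unknown basis in $\mathcal A^n$ can be properly learned from single-qubit measurements in time $\mathrm{poly}(n,s,1/\varepsilon)$, where the degree in $s$ depends on $\mathcal A$.*

### 1.2 Discussion

The hard states have dimension $\mathrm{poly}(s)$, so their full tomography takes polynomial time. The difficulty lies entirely in finding the basis. In classical terms, finding the sparsest product-basis expansion of an explicitly given $n$-qubit vector requires time $2^{\Omega(n^2)}$ under randomized ETH. Our reduction only needs to distinguish sparse states from states far from sparse, so the lower bounds also apply to the sparsity testing problem of [1, Section 7].

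Some questions remain open. Algorithm A uses quasipolynomially many copies, and we do not show that its runtime is compatible with the polynomial sample complexity of [1]. The lower bounds do not cover constant accuracy, outputs with $s^2$ entries, or other output formats such as tensor networks. We also do not determine the optimal degree in Theorem 1.3.

Section 2 explains the ideas and Section 3 collects the cited tools. Sections 4, 5, and 6 prove Theorems 1.1, 1.2, and 1.3, respectively.

## 2 Technical overview

**Lower bound.** A state on $O(\log s)$ qubits has $O(\log s)$ local bases. At accuracy $1/\mathrm{poly}(s)$, each of them can carry $\Theta(\log s)$ bits. We use these $\Theta(\log^2s)$ bits to store an assignment to a Boolean formula. Packing many Boolean variables into one variable over a large alphabet is a standard device for ETH lower bounds; see [11].

The main task is to make the number of nonzero amplitudes count violated constraints. We construct, for each constraint, a list of four-qubit vectors whose total support is larger by exactly nine when the constraint is violated. We then place products of these vectors in superposition, tagged by words of an error-correcting code. The distance of the code prevents a change of basis on the tags from cancelling large amplitudes.

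**Algorithm A.** Algorithm 1 of [1] guesses the bases of $O(s)$ qubits and deduces the rest from low-order Pauli moments. We condition on the outcomes of only $\log_2s$ qubits, after which every other qubit is nearly pure along its hidden axis. This is a weighted version of the halving argument for partial identifiers of Wigderson and Yehudayoff [12].

The conditioning event may have quasipolynomially small probability, so a net fine enough to guess its bases would cost $(ns/\varepsilon)^{O(\log^2s)}$. We avoid the net. The deduced axes are rational functions of $O(\log s)$ real parameters, and we enumerate all their rounded values directly.

**Algorithm B.** The Donoho–Stark principle [15] is used in [1] to confine the hidden basis to a Hamming ball of radius $O(\log s)$, which is then searched exhaustively. We prove an entropic variant that locates the errors. Whenever the current basis fails, it gives $O(\log s)$ qubits that include a constant fraction of the incorrect ones. The search then has geometrically decreasing budgets, as in the closest-string algorithm of Ma and Sun [14].

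## 3 Preliminaries

We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms of operators, and we assume $s\ge2$. Auxiliary symbols are local to each section.

A learner receives $n,s,\varepsilon$ and copies of an $s$-sparse state $\rho$. With probability at least $2/3$, it must output a product basis and the nonzero entries of an operator $\widehat\rho$ in that basis, with $\|\widehat\rho-\rho\|_1\le\varepsilon$. It is *proper* if it outputs at most $s$ entries. As in [1], $\widehat\rho$ need not be a state, and the learner is a classical randomized algorithm that requests single-qubit measurements. Each request costs at least one time step.

We use the following hypotheses about 3SAT formulas with $N$ variables, each occurring at most $D_0$ times.

- **Randomized ETH** [7]. For some constants $D_0\ge3$ and $\alpha>0$, no bounded-error randomized algorithm decides satisfiability in time $O(2^{\alpha N})$.
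- **Randomized Gap-ETH** [8, 9]. For some constants $D_0\ge3$ and $\alpha,\beta>0$, no such algorithm distinguishes satisfiable formulas from those in which every assignment falsifies at least $\beta N$ clauses.

These bounded-occurrence forms follow from the usual ones by sparsification and degree reduction [7–10].

The algorithms use three published results.

**Lemma 3.1** (Known basis [1, Theorem 4.3]). *Suppose that $\rho$ is $t$-sparse in a known product basis. Single-qubit measurements on $O(t^4\eta^{-2}\log(t/\delta))$ copies give, with probability at least $1-\delta$, an operator $\sigma$ that is $t$-sparse in that basis and satisfies $\|\sigma-\rho\|_1\le\eta$. The runtime is $O(n)$ per copy.*

**Lemma 3.2** (Candidate bases [1, Sections 5.4–5.6]). *Suppose that $\rho$ is $s$-sparse in $B$. Suppose that a given list of $G$ product bases contains one whose Bloch axis on every qubit is within angle*
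$$\varphi_0:=\frac{\varepsilon^2}{128s^2\sqrt n}$$
*of that of $B$. Then $\rho$ can be properly learned to accuracy $\varepsilon$, with probability at least $1-\delta$, from single-qubit measurements. The number of copies and the runtime are $G\cdot\mathrm{poly}(n,s,1/\varepsilon,\log(G/\delta))$.*

**Lemma 3.3** (Sign vectors [13, Chapter 13]). *Let $p_1,\dots,p_m$ be polynomials in $v\ge1$ real variables, with degree at most $d\ge1$ and integer coefficients of at most $L$ bits. All vectors $(\operatorname{sign}p_1(u),\dots,\operatorname{sign}p_m(u))$, for $u\in\mathbb R^v$, can be listed in time $(2md)^{O(v)}\mathrm{poly}(L)$. There are $(2md)^{O(v)}$ of them.*

## 4 Lower bounds from constraint states

### 4.1 Explicit construction and results

For $q\ge4$ and a *label* $a\in\{0,\dots,q-1\}$, let
$$|\chi_a\rangle:=\cos\frac{\pi a}{2q}\,|0\rangle+\sin\frac{\pi a}{2q}\,|1\rangle .$$
Let $B^a$ be the real orthonormal basis containing $|\chi_a\rangle$, and let $\mathcal A_q:=\{B^0,\dots,B^{q-1}\}$. The basis $B^0$ is the computational basis. Two vectors from different bases in $\mathcal A_q$ have overlap of modulus at least $\sin(\pi/2q)\ge1/q$.

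**Theorem 4.1** (Proper learning). *Assume randomized ETH. There are constants $c,C>0$ such that no proper learner achieves any of the following on pure states of $n\le C\log s$ qubits:*

*(a) accuracy $s^{-C}$ in time $O(s^{c\log s})$;*

*(b) accuracy $(\log s)^{-C}$ in time $O(s^{c\log\log s})$;*

*(c) accuracy $(\log s)^{-C}$ in time $O(s^{c\log q})$, given that the state is $s$-sparse in a basis in $\mathcal A_q^n$, where $q$ is any fixed sufficiently large power of four.*

**Theorem 4.2** (Larger outputs). *Assume randomized Gap-ETH. There are constants $c,C,\gamma_0>0$ such that, for every fixed $0<\gamma\le\gamma_0$, no learner achieves accuracy $s^{-C}$ with at most $s^{1+\gamma}$ output entries in time $O(s^{c\log(1/\gamma)})$ for all large $s$. This holds for pure states of $n\le C\log s$ qubits.*

The construction starts from a *constraint system* with $k$ sites, each of which takes one of $q$ labels. A constraint consists of two distinct sites and a set of forbidden label pairs. The constraints are arranged in $R$ *layers*. Each layer has exactly $\ell\ge1$ constraints, on disjoint pairs of sites. Let $\nu\le R\ell$ be the smallest number of constraints violated by any labeling.

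Each site receives two qubits, on which we use the *site vectors*
$$\xi_a:=|\chi_a\rangle|\chi_a\rangle,\qquad \Phi:=|00\rangle+|11\rangle .$$
The vector $\Phi$ is not normalized. We set
$$\Lambda:=36q^2-24q,\quad t:=R\Lambda^\ell2^{k-2\ell},\quad \Gamma:=(1+9/\Lambda)^{\nu/R},\quad P:=R(4q)^{4\ell}.$$

- **Step 1: Encode each constraint.** For a constraint $e$, form a list $\mathcal G_e$ of vectors on its two sites. For each allowed pair $(a,b)$, include two copies of $\xi_a\otimes\Phi$, two of $\Phi\otimes\xi_b$, and one of $\Phi\otimes\Phi$. For each forbidden pair $(a,b)$, include one copy of $\xi_a\otimes\xi_b$ and five of $\Phi\otimes\Phi$.

- **Step 2: Form the blocks.** Choose a layer and one item of $\mathcal G_e$ for each constraint $e$ in it. Take their tensor product, with $\Phi$ on the other $k-2\ell$ sites. Let $\psi_1,\dots,\psi_J$ be the *blocks* obtained from all such choices, with repetitions. Then $J\le R(6q^2)^\ell$.

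- **Step 3: Tag the blocks.** Choose bitstrings $c_1,\dots,c_J$ of length $O(\log P)$ with pairwise Hamming distance at least $\Delta:=\lceil7\log_2P\rceil$. The greedy Gilbert–Varshamov construction finds them in time $\mathrm{poly}(P)$. Define
$$\Psi:=\sum_{j=1}^J|c_j\rangle\otimes\psi_j,\qquad Z:=\|\Psi\|_2^2,\qquad \rho:=\Psi\Psi^\dagger/Z,\qquad s:=t^2 .$$

The state $\rho$ has $n=2k+O(\log P)$ qubits. Every block has squared norm at most $2^k$, and the block $\Phi^{\otimes k}$ attains this value. Together with $4\le\Lambda\le36q^2-9$, this gives
$$2^\ell J\le P,\qquad 2^k\le t\le\Gamma t\le P2^k,\qquad 2^k\le Z\le P2^k,\qquad \ln\Gamma\ge\frac{\nu}{4q^2R}. \tag{1}$$
The last bound uses $\ln(1+x)\ge x/(1+x)$.

### 4.2 Counting amplitudes

Suppose first that both qubits of each site $u$ use the basis $B^{x_u}$. Then $\Phi$ has two nonzero amplitudes, and $\xi_a$ has
$$w_u(a)=4-3\cdot\mathbf 1[a=x_u]. \tag{2}$$
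For a constraint $e$ on sites $u,v$, the items associated with $(a,b)$ have total support
$$4w_u(a)+4w_v(b)+4+\mathbf 1[(a,b)\text{ is forbidden}]\,(4-w_u(a))(4-w_v(b)). \tag{3}$$
In the forbidden case this expression equals $w_u(a)w_v(b)+20$, as it should. Since $\sum_aw_u(a)=4q-3$, the total support of $\mathcal G_e$ is
$$\Lambda+9\cdot\mathbf 1[x\text{ violates }e]. \tag{4}$$

The next lemma shows that no other choice of bases does better, even if small amplitudes are discarded.

**Lemma 4.3** (Large amplitudes in every basis). *For every product basis of the $2k$ site qubits, there is $h\in(0,1]$ with the following properties. Every amplitude $\psi_j(y)$ in that basis has modulus at most $2^\ell h$. Moreover, at least $\Gamma t$ pairs $(j,y)$ satisfy $|\psi_j(y)|\ge h/P$.*

*Proof.* At site $u$, the four amplitudes of $\Phi$ form a $2\times2$ unitary matrix. Their largest modulus $m_u$ therefore lies in $[1/\sqrt2,1]$ and is attained at least twice. Set $h:=\prod_um_u$.

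All amplitudes of site vectors have modulus at most one. Hence each amplitude of a block is bounded by the product of $m_u$ over the $k-2\ell$ sites outside its layer. This product is at most $2^\ell h$.

For the count, put $\tau:=1/(4q)$. Call a single-qubit basis *near $a$* if one of its vectors has overlap of modulus less than $\tau$ with $|\chi_a\rangle$. In that case each of its vectors is, up to a phase, within distance $\sqrt2\tau$ of a vector of $B^a$. Its overlaps with any other $|\chi_{a'}\rangle$ then have modulus at least $(4-\sqrt2)\tau>\tau$. Thus a basis is near at most one label.

Call a site *split* if its two bases are near different labels. In the basis $B^a\otimes B^{a'}$ with $a\ne a'$, the amplitudes of $\Phi$ are overlaps between $B^a$ and $B^{a'}$. At a split site, all four amplitudes of $\Phi$ therefore have modulus at least $(4-2\sqrt2)\tau>\tau$.

We now assign a label and weights to each site.

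- If $u$ is not split, choose $x_u$ so that neither of its bases is near any other label. Define $w_u(a)$ by Eq. (2), and give $\Phi$ weight two.
- If $u$ is split, choose $x_u$ arbitrarily. Let $w_u(a)=2$ for its two near labels and $w_u(a)=4$ for the others, and give $\Phi$ weight four.

In both cases give $\xi_a$ weight $w_u(a)$. The weight of a site vector is then a lower bound on its number of amplitudes of modulus at least $\tau^2$.

Let $W_e$ be the sum, over the items of $\mathcal G_e$, of the product of their two weights. If neither site of $e$ is split, $W_e$ is given by Eq. (4). Otherwise $\Phi\otimes\Phi$ has weight at least eight, and each pair $(a,b)$ contributes at least four more than Eq. (3). We always have $w_u(a)\le4$ and $\sum_aw_u(a)\ge4q-4$, so in this case
$$W_e\ge8q(4q-4)+8q^2=40q^2-32q\ge\Lambda+9 .$$
Thus Eq. (4) is a lower bound on $W_e$ in all cases.

Suppose that $x$ violates $\nu_r$ constraints in layer $r$. On the sites of this layer, use the amplitudes counted by the weights. On each other site $u$, use two amplitudes of modulus $m_u$. This gives at least
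$$2^{k-2\ell}\Lambda^\ell(1+9/\Lambda)^{\nu_r}$$
pairs $(j,y)$ with $|\psi_j(y)|\ge\tau^{4\ell}h\ge h/P$. Since $\sum_r\nu_r\ge\nu$, convexity shows that the sum over all layers is at least $\Gamma t$. ∎

### 4.3 Completeness and soundness

**Lemma 4.4** (Completeness). *If $\nu=0$, then $\rho$ is $s$-sparse in a basis in $\mathcal A_q^n$.*

*Proof.* Let $x$ satisfy all constraints. Use $B^{x_u}$ on both qubits of site $u$ and $B^0$ on the tags. By Eq. (4), $\Psi$ has exactly $t$ nonzero amplitudes, so $\rho$ has $t^2$ nonzero entries. ∎

For soundness, we must also allow arbitrary bases on the tags.

**Lemma 4.5** (Soundness). *If $\nu\ge1$, every operator $M$ with at most $\Gamma s$ nonzero entries in some product basis satisfies*
$$\|M-\rho\|_1\ge\|M-\rho\|_F>2P^{-10}.$$

*Proof.* Fix such a basis, and let $h$ be given by Lemma 4.3 for its restriction to the sites. We may assume that $\|M-\rho\|_F\le1/2$.

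Order the basis vectors $e_0^{(i)},e_1^{(i)}$ of tag qubit $i$ so that $|\langle e_b^{(i)}|b\rangle|=\cos\theta_i$ with $0\le\theta_i\le\pi/4$. Write $e_z$ for their tensor products and put $g:=\prod_i\cos\theta_i$. The amplitudes of $\Psi$ are
$$\Psi(z,y)=\sum_j\langle e_z|c_j\rangle\,\psi_j(y). \tag{5}$$

We first show that $gh$ cannot be small. By Eqs. (1) and (5), every amplitude has modulus at most $Jg2^\ell h\le Pgh$. Since $\|\rho\|_F=1$, the entries of $\rho$ on the support of $M$ have Frobenius norm at least $1/2$. Therefore
$$\frac12\le\sqrt\Gamma\,t\,\frac{(Pgh)^2}{Z}\le P^3(gh)^2 .$$
It follows that $g\ge gh\ge P^{-2}$.

Next we bound the interference between blocks. For $j'\ne j$, let $W$ be the set of positions where $c_j$ and $c_{j'}$ differ. The inequality $\tan\theta\le1/(2\cos^2\theta)$ gives
$$|\langle e_{c_j}|c_{j'}\rangle|=g\prod_{i\in W}\tan\theta_i\le g\cdot2^{-\Delta}g^{-2}\le gP^{-3}.$$
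On the other hand, $|\langle e_{c_j}|c_j\rangle|=g$. Each pair $(j,y)$ counted in Lemma 4.3 consequently satisfies
$$|\Psi(c_j,y)|\ge\frac{gh}{P}-J\cdot gP^{-3}\cdot2^\ell h\ge gh\,(P^{-1}-P^{-2})\ge P^{-4}.$$

Thus $\rho$ has at least $\Gamma^2t^2$ entries of modulus at least $P^{-8}/Z$. By Eq. (1), $\Gamma-1\ge\ln\Gamma\ge1/P$. Hence $M$ vanishes on at least $(\Gamma^2-\Gamma)t^2\ge t^2/P$ of these entries. Using $Z\le Pt$, we obtain
$$\|M-\rho\|_F\ge\frac{t}{\sqrt P}\cdot\frac{P^{-8}}{Z}\ge P^{-19/2}>2P^{-10}.\qquad∎$$

### 4.4 Proofs of Theorems 4.1 and 4.2

**From formulas to constraints.** Take a formula with $N$ variables, each occurring at most $D_0$ times. Choose an integer $b\ge2$ and set $q:=4^b$. Divide the variables into groups of $b$, and do the same with the clauses, allowing the last group of each kind to be smaller. Each group is a site. For the values of $b$ used below, $N/b\le k=O(N/b)$.

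Fix a surjection from labels to truth assignments for each variable group. For each clause group, fix a surjection from labels to choices of one literal per clause. For each occurrence of a literal, add a constraint between the corresponding two groups that forbids choosing this literal while making it false.

There are at most $D_0N$ constraints, and each site belongs to at most $D_0b$ of them. A satisfiable formula gives $\nu=0$. For any labeling, each clause falsified by the encoded assignment gives a different violated constraint.

**Parameters for Theorem 4.1.** Make each constraint its own layer, so that $\ell=1$ and $R\le D_0N$. For parts (a), (b), and (c), respectively, take
$$b=\lceil\sqrt N\rceil,\qquad b=\lceil\log_2N\rceil,\qquad b=\log_4q .$$
An unsatisfiable formula gives $\nu\ge1$.

**Parameters for Theorem 4.2.** Take $b:=\lfloor\log_{32}(1/\gamma)\rfloor$ and $\ell:=\lfloor N/b^2\rfloor$. Greedy edge coloring divides the constraints into at most $2D_0b$ matchings. Cut each matching into layers of size $\ell$. Complete its last layer with constraints that forbid nothing, which is possible because $2\ell\le k$. For large $N$,
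$$R\le2D_0b+D_0N/\ell\le4D_0b^2 .$$

**Size of the states.** In all four cases $\log P=O(N/b)$, so Eq. (1) gives
$$n=\Theta(N/b),\qquad \log s=\Theta(N/b).$$
For large $N$, the implied constants depend only on $D_0$. Thus a suitable constant $C$ satisfies $n\le C\log s$ and $s^{-C}\le P^{-10}$. In parts (b) and (c), we have $P\le N^{O(1)}$ and $\log s\ge\sqrt N$, so we may also require $(\log s)^{-C}\le P^{-10}$.

In Theorem 4.2, a negative instance has $\nu\ge\beta N$. If $\gamma_0$ is small enough, Eq. (1) gives
$$\ln\Gamma\ge\frac{\beta N}{16D_0b^2\,16^b}\ge32^{-b}\ln s\ge\gamma\ln s .$$
In every case, therefore, the permitted output size on a negative instance is at most $\Gamma s$.

**Deciding the formula.** Suppose that a learner has one of the stated runtimes $T$. In each case $T=s^{O(cb)}=2^{O(cN)}$.

Construct $\rho$ and simulate the learner for at most $T$ steps. The amplitudes of $\rho$ can be computed to $p$ bits in time $\mathrm{poly}(s,p)$. Each measurement can thus be sampled with total variation error $1/(100T)$ in time $\mathrm{poly}(s,T)$.

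If the learner returns an operator $M$ of the permitted size, compute $\|M-\rho\|_F$ to within $P^{-10}/4$. Accept if the result is at most $\frac32P^{-10}$, and reject in all other cases.

By Lemma 4.4, a satisfiable formula is accepted with probability at least $2/3-1/100$. By Lemma 4.5, a negative instance is never accepted. The total time is
$$\mathrm{poly}(s,T)=2^{O(N/b)+O(cN)}.$$
This is $O(2^{\alpha N})$ when $c$ is small and $b$ is large, which contradicts the relevant hypothesis. ∎

**Remark 4.6** (Padding and stronger learners). Appending zeros to all tags does not affect Lemmas 4.4 and 4.5. The state still has $\mathrm{poly}(s)$ nonzero computational-basis amplitudes, so the simulation and the distance computation take time $\mathrm{poly}(n,s,T)$. Padding to a suitable $n=\mathrm{poly}(s)$ gives the bound $n^{\Omega(\log n)}$ for $s,1/\varepsilon\le n^a$, for any fixed $a>0$.

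The reduction can also give the learner all amplitudes, to any requested precision. Finally, a quantum computer can prepare $\rho$ to error $1/(100T)$ in time $\mathrm{poly}(s,\log T)$. If the hypotheses hold against quantum algorithms, the bounds therefore apply to arbitrary quantum learners, including those with collective measurements.

## 5 Learning in quasipolynomial time

### 5.1 Explicit algorithm and result

With $\varphi_0$ as in Lemma 3.2, set
$$k:=\lfloor\log_2s\rfloor,\qquad \zeta:=\frac1{\lceil11/\varphi_0\rceil},\qquad \eta:=\frac{\zeta^{2k+1}}{4s}.$$
For $K\subseteq[n]$ and $u=(u_j)_{j\in K}\in(\mathbb R^3)^K$, define
$$\Pi(u):=\bigotimes_{j\in K}\frac{I+u_j\cdot\boldsymbol\sigma}{2},\qquad f_0(u):=\operatorname{Tr}[\Pi(u)\rho],\qquad f_{i,a}(u):=\operatorname{Tr}[(\Pi(u)\otimes\sigma_a^{(i)})\rho].$$
Here $\boldsymbol\sigma=(\sigma_1,\sigma_2,\sigma_3)$ is the vector of Pauli matrices, $i\notin K$, and $a\in\{1,2,3\}$. These functions are polynomials of degree at most $|K|$. Each coefficient is $2^{-|K|}$ times the expectation of a Pauli operator of weight at most $|K|+1$.

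Algorithm A has three steps.

- **Step 1: Estimate Pauli moments.** Estimate all Pauli expectations of weight at most $k+1$ to accuracy $\eta$, with total failure probability at most $\delta/2$.

- **Step 2: Enumerate rounded axes.** For each $K$ with $|K|\le k$, substitute the estimates to obtain polynomials $\widehat f_0$ and $\widehat f_{i,a}$. Use Lemma 3.3 to list the sign vectors of the family
$$u_{i,a}-g\quad(i\in K),\qquad \widehat f_{i,a}(u)-g\widehat f_0(u)\quad(i\notin K), \tag{6}$$
where $a\in\{1,2,3\}$ and $g\in\zeta\mathbb Z\cap[-2,2]$. If $K$ is empty, there is only one sign vector. For each sign vector, let $y_{i,a}$ be the largest $g$ for which the corresponding polynomial is nonnegative. If every vector $y_i\in\mathbb R^3$ is defined and nonzero, record the product basis with Bloch axes $y_i/\|y_i\|_2$.

- **Step 3: Reconstruct.** Apply Lemma 3.2 to the recorded bases, with failure probability $\delta/2$.

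**Theorem 5.1** (Algorithm A). *Let $\rho$ be $s$-sparse in an arbitrary unknown product basis, and let $0<\varepsilon,\delta<1$. With probability at least $1-\delta$, Algorithm A returns an $s$-sparse operator $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\varepsilon$. It uses single-qubit measurements, and its number of copies and its runtime are*
$$(ns/\varepsilon)^{O(\log s)}\,\mathrm{polylog}(2/\delta).$$

### 5.2 Conditioning on few qubits

**Lemma 5.2** (Isolating a bitstring). *Let $X\in\{0,1\}^n$ be a random variable with at most $s$ possible values. There are a set $K$ with $|K|\le k$ and a bitstring $x$ such that*
$$\Pr[X_K=x_K]\ge\zeta^{2k},\qquad \Pr[X_i\ne x_i\mid X_K=x_K]<\zeta^2\quad\text{for all }i\notin K.$$

*Proof.* Start with $K$ empty. Suppose that some bit takes each value with conditional probability at least $\zeta^2$. Add it to $K$, and fix it to the value that leaves fewer possible strings. This at least halves the support and retains at least a $\zeta^2$ fraction of the probability. The process stops after at most $k$ steps. For each remaining $i$, let $x_i$ be the more likely value. ∎

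**Lemma 5.3** (An accurate candidate). *If Step 1 succeeds, Step 2 records a basis that satisfies the assumption of Lemma 3.2.*

*Proof.* Apply Lemma 5.2 to the outcome of measuring $\rho$ in a basis $B$ in which it is $s$-sparse. Let $\mathbf n_i$ be the Bloch vector of the element of $B_i$ indexed by $x_i$. Consider the exact point $u^\star:=(\mathbf n_j)_{j\in K}$. Then $w:=f_0(u^\star)\ge\zeta^{2k}$.

For $i\notin K$, the vector $\mathbf r_i:=(f_{i,a}(u^\star)/w)_a$ is the Bloch vector of qubit $i$ conditioned on the outcome $x_K$. It satisfies $\|\mathbf r_i\|_2\le1$ and $\mathbf r_i\cdot\mathbf n_i>1-2\zeta^2$. Hence
$$\|\mathbf r_i-\mathbf n_i\|_2\le2\zeta .$$

At $u^\star$, each estimated polynomial has error at most
$$\eta\prod_{j\in K}\frac{1+\|\mathbf n_j\|_1}{2}\le s\eta\le\frac{\zeta w}{4}.$$
In particular, $\widehat f_0(u^\star)\ge w/2>0$, and
$$\left|\frac{\widehat f_{i,a}(u^\star)}{\widehat f_0(u^\star)}-r_{i,a}\right|\le\frac{\zeta w/4+\zeta w/4}{w/2}=\zeta .$$

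The sign vector of Eq. (6) at $u^\star$ is among those listed. For this sign vector, $y_{i,a}$ is the ratio above rounded down to the grid. For $i\in K$, it is $n_{i,a}$ rounded down. In both cases $|y_{i,a}-n_{i,a}|\le4\zeta$, so $\|y_i-\mathbf n_i\|_2<7\zeta$. The angle between these vectors is at most $\arcsin(7\zeta)\le11\zeta\le\varphi_0$. ∎

### 5.3 Proof of Theorem 5.1

Lemmas 5.3 and 3.2 give correctness with probability at least $1-\delta$.

Step 1 concerns at most $(3n+1)^{k+1}$ observables. By Hoeffding's inequality, $O(\eta^{-2}k\log(4n/\delta))$ copies suffice for each. We use the same number for all of them, so that the estimates are rationals with a common denominator.

Step 2 considers at most $(n+1)^k$ sets $K$. For each set, there are $O(n/\zeta)$ polynomials of degree at most $k$ in at most $3k$ variables. After denominators are cleared, their coefficients have $\mathrm{polylog}(ns/(\varepsilon\delta))$ bits. Since $1/\zeta=\mathrm{poly}(n,s,1/\varepsilon)$, Lemma 3.3 produces $(ns/\varepsilon)^{O(\log s)}$ candidates within the stated time. Lemma 3.2 then bounds the cost of Step 3. ∎

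## 6 Learning over a finite set of bases

### 6.1 Explicit algorithm and result

Fix a set $\mathcal A$ of at least two single-qubit bases, distinct up to order and phases. Let $\mu\in[1/\sqrt2,1)$ be the largest modulus of an overlap between vectors from different bases. Implied constants in this section may depend on $\mathcal A$. Set
$$\kappa:=-\ln\mu,\qquad \lambda:=\frac{\kappa}{\ln4},\qquad r:=\left\lceil\frac{\ln(2s^2)}{4\kappa}\right\rceil+1,\qquad r_j:=(1-\lambda)^jr,$$
$$m:=4^{r+r/\lambda}s,\qquad \tau:=\frac{\varepsilon}{6s},\qquad \eta:=\frac{\tau\kappa^2}{256(2m)^{3/2}} .$$
Then $r=\Theta(\log s)$, $m=s^{O(1)}$, and $\eta=\varepsilon/s^{O(1)}$.

We regard a matrix on $n$ qubits as a vector indexed by $\Sigma^n$. Here $\Sigma:=\{0,1\}^2$ records the row bit and the column bit of one qubit. Changing one local basis multiplies the number of nonzero entries by at most four.

For a nonzero vector $v$, define
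$$\omega_v(x):=\min\{|v_x|^2,\tau^2\},\qquad \Omega_v:=\sum_x\omega_v(x).$$
Draw $X\in\Sigma^n$ from the *clipped distribution* $\omega_v/\Omega_v$, and let $H_i(v):=H(X_i\mid X_{<i})$. Entropies use natural logarithms.

The main subroutine searches a tree of bases, given an operator $\sigma$ and a root basis. At a basis $B$ of depth $j$, it does the following.

- **Step 1: Test.** Let $M$ retain the $s$ largest entries of $[\sigma]_B$. If $\|M-\sigma\|_F\le2\sqrt s\,\tau$, end the search and return $(B,M)$.

- **Step 2: Branch.** Otherwise compute
$$F:=\{i:H_i([\sigma]_B)\ge\kappa/2\}.$$
Visit every basis over $\mathcal A$ that differs from $B$ on a nonempty subset of $F$ of size at most $r_j$.

Algorithm B adds one qubit at a time. At stage $i$, it extends the basis returned at stage $i-1$ by an arbitrary element of $\mathcal A$. In this root basis, it applies Lemma 3.1 to the first $i$ qubits, with sparsity $4^rs$, accuracy $\eta$, and failure probability $\delta/n$. It aborts if the estimate $\sigma$ has more than $4^rs$ entries. Otherwise it runs the search, and aborts if nothing is returned. Its output is the pair returned at stage $n$.

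**Theorem 6.1** (Algorithm B). *Let $\rho$ be $s$-sparse in an unknown basis $B^\star\in\mathcal A^n$, and let $0<\varepsilon,\delta<1$. With probability at least $1-\delta$, Algorithm B returns an operator $\widehat\rho$ that is $s$-sparse in a basis in $\mathcal A^n$ and satisfies $\|\widehat\rho-\rho\|_1\le\varepsilon$. It uses single-qubit measurements on*
$$n\,s^{O(1)}\varepsilon^{-2}\log(2n/\delta)$$
*copies, and it runs in time $s^{O(1)}\mathrm{poly}(n,1/\varepsilon,\log(2/\delta))$.*

### 6.2 An uncertainty principle for clipped distributions

**Lemma 6.2.** *Let $\rho$ be $s$-sparse in $B^\star\in\mathcal A^n$. Suppose that $B\in\mathcal A^n$ differs from $B^\star$ on a set $D$ of $d$ qubits, and put $v:=[\rho]_B$.*

*(a) If some $M$ is $s$-sparse in $B$ and $\|M-\rho\|_F\le1/(2\sqrt s)$, then $d\le r-1$.*

*(b) If $\Omega_v\ge s\tau^2$, then $\sum_{i\in D}H_i(v)\ge2\kappa d$.*

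Part (a) is the Donoho–Stark argument of [1]. Part (b) is the statement that locates the incorrect qubits.

*Proof.* For $z\in\Sigma^{[n]\setminus D}$, let $v_z$ be the part of $v$ whose indices equal $z$ outside $D$. Let $s_z$ count the nonzero entries in the corresponding part of $[\rho]_{B^\star}$, so that $\sum_zs_z\le s$. The two parts are related by a unitary whose entries have modulus at most $\mu^{2d}$. Cauchy–Schwarz gives
$$\|v_z\|_\infty^2\le\mu^{4d}s_z\|v_z\|_2^2. \tag{7}$$

For (a), note that $\rho$ has rank at most $s$, so $\|\rho\|_F\ge1/\sqrt s$. The support of $M$ therefore carries at least three quarters of $\|v\|_2^2$. By Eq. (7), it carries at most a fraction $s^2\mu^{4d}$. Thus $d\le\ln(2s^2)/(4\kappa)\le r-1$.

For (b), let $\Omega_z$ be the total clipped weight in part $z$. For $x$ in a part with $\Omega_z>0$, let $\pi(x):=\omega_v(x)/\Omega_z$ be its conditional probability. We claim that
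$$\pi(x)\le\frac{\tau^2}{\Omega_z},\qquad \pi(x)\le\frac{\|v_z\|_\infty^2}{\|v_z\|_2^2}\le\mu^{4d}s_z .$$
The first bound is immediate. For the second, suppose that clipping multiplies the largest squared entry of $v_z$ by $\theta$. Then it multiplies every other squared entry by at least $\theta$. Hence $\Omega_z\ge\theta\|v_z\|_2^2$, while $\omega_v(x)\le\theta\|v_z\|_\infty^2$.

Multiplying the two bounds and averaging gives
$$\mathbb E[\pi(X)^2]\le\sum_{z:\,\Omega_z>0}\frac{\Omega_z}{\Omega_v}\cdot\frac{\tau^2\mu^{4d}s_z}{\Omega_z}\le\frac{s\tau^2}{\Omega_v}\,\mu^{4d}\le\mu^{4d}.$$
The chain rule, the fact that conditioning reduces entropy, and Jensen's inequality now yield
$$\sum_{i\in D}H_i(v)\ge H(X_D\mid X_{[n]\setminus D})=\mathbb E[-\ln\pi(X)]\ge-\tfrac12\ln\mathbb E[\pi(X)^2]\ge2\kappa d.\qquad∎$$

### 6.3 Size and correctness of the search

**Lemma 6.3** (Size of the search). *Suppose that $\sigma$ has at most $4^rs$ entries in the root basis. Then it has at most $m$ entries in every visited basis, and the search visits $s^{O(1)}$ bases.*

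*Proof.* Along any path, at most $\sum_jr_j=r/\lambda$ local bases are changed. This proves the first claim.

It follows that $\sum_iH_i([\sigma]_B)\le\ln m$. Hence $|F|\le f:=\lceil(2/\kappa)\ln m\rceil$, where $r\le f=O(r)$. A node of depth $j$ has no children if $r_j<1$. Otherwise it has at most $(ef|\mathcal A|/r_j)^{r_j}$ children.

The depth is therefore $O(\log r)$, and the logarithm of the number of nodes at any depth is at most
$$\sum_{j\ge0}r(1-\lambda)^j\left(\ln\frac{ef|\mathcal A|}{r}+j\ln\frac1{1-\lambda}\right)=O(r)=O(\log s).\qquad∎$$

**Lemma 6.4** (Correctness of the search). *Suppose in addition that $\|\sigma-\rho\|_F\le\eta$, that $\rho$ is $s$-sparse in $B^\star\in\mathcal A^n$, and that the root differs from $B^\star$ on at most $r$ qubits. Then the search returns a pair $(B,M)$ with $\|M-\rho\|_F\le\varepsilon/(2\sqrt s)$.*

*Proof.* Any returned pair satisfies
$$\|M-\rho\|_F\le2\sqrt s\,\tau+\eta\le3\sqrt s\,\tau=\frac{\varepsilon}{2\sqrt s}.$$
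It remains to show that some node passes the test.

Consider a node $B$ of depth $j$ that fails the test and differs from $B^\star$ on a set $D$ of size $d\le r_j$. The basis $B^\star$ would pass, so $d\ge1$. Write $v:=[\rho]_B$ and $\widehat v:=[\sigma]_B$.

We first show that $\Omega_v\ge s\tau^2$. Otherwise, fewer than $s$ entries of $v$ have modulus at least $\tau$, and the remaining entries have squared norm less than $s\tau^2$. The best $s$-entry approximation of $\widehat v$ then has error at most $\sqrt s\,\tau+\eta$. The test would pass, which is a contradiction.

Next we compare the entropies of $v$ and $\widehat v$. Both vectors have at most $m$ nonzero entries, so
$$\sum_x|\omega_v(x)-\omega_{\widehat v}(x)|\le2\tau\sum_x|v_x-\widehat v_x|\le2\tau\sqrt{2m}\,\eta .$$
Since $\Omega_v\ge\tau^2$, the two clipped distributions have $\ell_1$ distance at most $4\sqrt{2m}\,\eta/\tau=\kappa^2/(128m)$.

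For probabilities $p,p'$ with $y:=|p-p'|\le1/2$, we have $|p\ln p-p'\ln p'|\le-y\ln y\le\sqrt y$. By Cauchy–Schwarz over at most $2m$ points, the entropies of corresponding marginals differ by at most $\kappa/8$. Hence
$$|H_i(v)-H_i(\widehat v)|\le\kappa/4 .$$

In particular, $H_i(v)<\kappa$ for every $i\notin F$. Lemma 6.2(b) gives
$$2\kappa d\le|F\cap D|\ln4+\kappa d,$$
so $|F\cap D|\ge\lambda d>0$. Since $|F\cap D|\le r_j$, one child of $B$ corrects exactly the qubits in $F\cap D$. This child differs from $B^\star$ on at most $(1-\lambda)d\le r_{j+1}$ qubits.

Following such children from the root strictly decreases the distance to $B^\star$. The path must therefore reach a node that passes the test. ∎

### 6.4 Proof of Theorem 6.1

A partial trace cannot increase the number of nonzero entries. The state of the first $i$ qubits is therefore $s$-sparse in the restriction of $B^\star$.

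We show by induction that the root at each stage differs from this restriction on at most $r$ qubits. This is clear at stage one. If it holds at stage $i$, the reduced state is exactly $4^rs$-sparse in the root basis, so Lemma 3.1 applies. Except with probability $\delta/n$, Lemma 6.4 then returns a pair with Frobenius error at most $\varepsilon/(2\sqrt s)$. By Lemma 6.2(a), the returned basis has at most $r-1$ incorrect qubits. Adding one qubit completes the induction.

Thus all stages succeed with probability at least $1-\delta$. The final error $\widehat\rho-\rho$ has rank at most $2s$, so
$$\|\widehat\rho-\rho\|_1\le\sqrt{2s}\cdot\frac{\varepsilon}{2\sqrt s}\le\varepsilon .$$

The $n$ calls to Lemma 3.1 use $n\,s^{O(1)}\varepsilon^{-2}\log(2n/\delta)$ copies. Each search visits $s^{O(1)}$ nodes and performs $\mathrm{poly}(n,m)$ arithmetic operations per node. The thresholds in both steps leave room for rounding errors, so $O(\log(ns/\varepsilon))$ bits of precision suffice. This gives the stated runtime. ∎
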